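\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Short key ciphers for a known quantum source: the trade-off between key length and ciphertext length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ryabko showed that compression and random padding allow one to encrypt a classical message of known distribution with leakage $\epsilon$ and a key of $2\log(1/\epsilon)+4$ bits. We ask what remains of this result when the message consists of $n$ qubits with a known density matrix and the adversary has no side information. A key of $\lceil 2\log(1/\epsilon)\rceil+10$ bits still suffices, but it has to be paid for with a long ciphertext. For the worst source, a $k$-bit key and an $\ell$-qubit ciphertext with exact decryption must satisfy $k+2\epsilon\ell\ge n-4$, and the coefficient $2$ cannot be decreased. With negligible leakage and a ciphertext of polynomial length, this source needs $n-4$ key bits even if a negligible decryption error is allowed. For every source we express the shortest key for exact decryption through the spectrum, up to a constant factor in $\epsilon$, $O(\log(2/\epsilon))$ key bits and $O(\log\ell)$ ciphertext qubits. The ciphers are not claimed to be computationally efficient.
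\end{abstract}

\textbf{keywords:} entropic security, quantum encryption, data compression, randomization, embezzling state, ciphertext expansion.

\section{Introduction}

By Shannon's theorem \cite{sh}, perfect secrecy needs a key at least as long as the entropy of the message. Entropic security, due to Russell and Wang \cite{rw} and Dodis and Smith \cite{ds}, asks only that the ciphertext should raise the chance of guessing any function of the message by at most $\epsilon$. For an $n$-bit message of min-entropy $h_{min}$, a key of $n-h_{min}+2\log(1/\epsilon)+2$ bits is then enough.

Ryabko \cite{ry} removed the term $n-h_{min}$ for a known distribution. His cipher compresses the message with a trimmed Shannon code and pads the codeword with random bits to a fixed length. The key has $2\log(1/\epsilon)+4$ bits and the ciphertext has $O(n)$ bits. He later treated classical sources with unknown statistics \cite{ry2}.

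For $n$ qubits, perfect encryption takes $2n$ key bits \cite{amtw}, and approximate encryption takes about $n$ \cite{hlsw,as}. Desrosiers \cite{de} defined quantum entropic security and achieved it with $n-h_{min}+2\log(1/\epsilon)+O(1)$ key bits. Desrosiers and Dupuis \cite{dd} allowed quantum side information, and Temel and \v{S}kori\'c \cite{ts} made the key expansion faster. The lower bound in \cite{dd} concerns ciphers that serve all sources of a given conditional min-entropy at once, so it does not apply to one known source. Desrosiers ended his paper by asking whether entropic security lets quantum ciphers do with no more key than their classical counterparts.

Ryabko's cipher is a natural test of this question, because its padding has no direct quantum version. The number of random bits depends on the message. Generating them leaves a record of the codeword length, which destroys superpositions of messages with different lengths.

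In this article we find the cost of this obstacle. The source is known, one message is sent, and the adversary has no side information. Unless stated otherwise, decryption is exact.
\begin{itemize}
\item Every source can be encrypted with $\lceil2\log(1/\epsilon)\rceil+10$ key bits and $O(n/\epsilon)$ ciphertext qubits (Theorem~\ref{up}).
\item For some source, the key length $k$ and the ciphertext length $\ell$ must obey $k+2\epsilon\ell\ge n-4$. The coefficient $2$ is optimal, and a similar bound holds for approximate decryption (Theorem~\ref{worst}). So for known sources, negligible leakage and ciphertexts of polynomial length, the answer to Desrosiers's question is negative.
\item For every source, the trade-off is governed by the mean truncated distance of the ideal codeword length from an interval of length about $k$ (Theorem~\ref{all}).
\item For a memoryless qubit source with varentropy $V>0$ and a small fixed $\epsilon$, a growing key of length $o(\sqrt n)$ costs about $\sqrt{2nV/\pi}/\epsilon$ extra qubits. For negligible but not exponentially small leakage and polynomial expansion, the shortest key has $(1+o(1))\sqrt{8Vn\ln(1/\epsilon)}$ bits (Theorem~\ref{iid}).
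\end{itemize}

Two of our ideas come from entanglement theory. Our padding is a dyadic form of the embezzling state of van Dam and Hayden \cite{vh}. Anshu and Jain \cite{aj} used that state to flatten spectra in decoupling and communication protocols, and theirs is the closest earlier construction. Our lower bound is related to the size bound for embezzling states in \cite{vh} and to the entanglement spread bounds on communication of Hayden and Winter \cite{hw}, Harrow and Lo \cite{hl}, and Coudron and Harrow \cite{ch}. These works do not treat entropic security, and we do not use their theorems.

\section{Definitions and preliminaries}

Logarithms are binary, except for $\ln$. We write $u_+=\max\{u,0\}$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The trace distance is half the trace norm of the difference. Throughout, $0<\epsilon<1$.

A \emph{source} is a density matrix $\rho=\sum_x\lambda_x\ket x\bra x$ on $n\ge1$ qubits, where $x\in\{0,1\}^n$ labels an eigenbasis. Alice, Bob and Eve all know $\rho$. An \emph{interpretation} of $\rho$ is a finite ensemble of states $\rho_i$ with probabilities $p_i$ such that $\sum_ip_i\rho_i=\rho$.

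A \emph{cipher} consists of channels $\mathcal E_K$ from $n$ to $\ell$ qubits and channels $\mathcal D_K$ in the opposite direction. The key $K\in\{0,1\}^k$ is uniform. Classical parts of the ciphertext count towards $\ell$, and $r=\ell-n$ is the \emph{expansion}. Eve sees the output of $\mathcal E=2^{-k}\sum_K\mathcal E_K$. The cipher is \emph{exact} if every $\mathcal D_K\mathcal E_K$ is the identity channel, as required in \cite{de,dd}. In general its \emph{error} is
$$
\delta=1-2^{-k}\sum_K\bra\psi(\mathrm{id}\otimes\mathcal D_K\mathcal E_K)(\ket\psi\bra\psi)\ket\psi ,
$$
where $\ket\psi$ purifies $\rho$. The next definition is that of \cite{de,dd}, restricted to one source.

\begin{definition}
A cipher is $\epsilon$-secure for $\rho$ if for every measurement $A$ there is an adversary $\hat A$ without input such that, for all interpretations and all functions $f$,
$$
|\Pr\{A(\mathcal E(\rho_i))=f(i)\}-\Pr\{\hat A(\,)=f(i)\}|\le\epsilon .
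$$
\end{definition}

Our lower bounds come from predicting one uniform bit, so they also hold if $\hat A$ may depend on the interpretation and on $f$.

Let $x$ be drawn with probability $\lambda_x$, and let $X=\log(1/\lambda_x)$ be its ideal codeword length.

\begin{definition}
For $s\ge0$ and $h>0$, the spread of the source is
$$
\Delta(s,h)=\min_{a\in\mathbb R}\E\min\{h,\dist(X,[a,a+s])\}.
$$
\end{definition}

As a function of $s$, the spread is continuous, non-increasing and eventually zero. For large $h$, $\Delta(0,h)$ is the mean absolute deviation of $X$ from its median.

The following known theorem says that the randomness added by an exact cipher is independent of the message.

\begin{theorem}[\cite{kl,ns}]\label{inv}
If a channel from $n$ to $n+r$ qubits can be inverted by another channel, then it has the form $\omega\mapsto V(\omega\otimes\sigma)V^\dagger$, where $V$ is an isometry and $\sigma$ is a fixed state on a space of dimension at most $2^r$.
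\end{theorem}

\section{The suggested method}

Alice appends a random word whose length is also random and does not depend on the message. She then uses the key to mix all pairs of message and padding that have the same total length. Little more than this total length is exposed, and the random length of the padding masks it. Fix an integer $m\ge1$ and a real $s\ge0$, and put
\begin{equation}\label{t}
t=\lceil\log(n+m)\rceil+1 .
\end{equation}

\subsection{Trimmed and contracted codeword lengths}

Only the lengths of the codewords matter here, up to a common shift. We trim them as in \cite{ry}, and then contract an interval of length $s$ to a point. The contraction will cost $s$ key bits.

\begin{claim}\label{len}
There is an integer-valued function $j$ on $\{0,1\}^n$ with $\max j-\min j\le n$ such that
\begin{equation}\label{j1}
\sum_x\lambda_x\min\{m,|j(x)|\}\le\min\{\Delta(s,m),(n-s)_+/2\},
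\end{equation}
and such that the probability distribution $q(x)$ proportional to $2^{-j(x)}$ satisfies
\begin{equation}\label{j2}
\lambda_x\le2^{s+3}q(x)\quad\text{for all }x .
\end{equation}
\end{claim}

{\it Proof.} Let $\bar X(x)=\min\{\log(1/\lambda_x),n\}$, with the value $n$ if $\lambda_x=0$. Then $\lambda_x\le2^{-\bar X(x)}$ and $\sum_x2^{-\bar X(x)}\le2$. Choose $a$ to minimize $\E\min\{m,\dist(\bar X,[a,a+s])\}$. The minimum is at most $\Delta(s,m)$, because $u\mapsto\min\{u,n\}$ is $1$-Lipschitz. It is also at most $(n-s)_+/2$, because $0\le\bar X\le n$. Set
$$
j(x)=\lfloor(\bar X(x)-a-s)_+\rfloor-\lfloor(a-\bar X(x))_+\rfloor .
$$
Then $|j|\le\dist(\bar X,[a,a+s])$, which gives (\ref{j1}). Also, $j$ is a $1$-Lipschitz function of $\bar X$ rounded towards zero, so $\max j-\min j\le n$. Finally,
$$
\bar X-1\le a+s+j\le\bar X+s+1 .
$$
The numbers $2^{-(a+s+j(x))}$ therefore sum to at most $4$, and each is at least $2^{-s-1}\lambda_x$. This gives (\ref{j2}). \hfill$\square$

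\subsection{Padding of random length}

Let $w$ range over the $2^m-1$ binary words of length $|w|<m$, including the empty word. We regard them as orthonormal vectors in an $m$-qubit register. The padding state is
$$
\sigma=\frac1m\sum_w2^{-|w|}\ket w\bra w .
$$
Let $\mathcal H$ be the span of all $\ket{x,w}$. For an integer $y$, \emph{level} $y$ is the span of the $\ket{x,w}$ with $j(x)+|w|=y$. Let $P_y$ be its projector and $\tau_y=P_y/\Tr P_y$. If the level is empty, let $\tau_y$ be any state on $\mathcal H$. Complete mixing within the levels is the channel
$$
\mathcal T(\omega)=\sum_y\Tr(P_y\omega)\,\tau_y .
$$
We approximate it with a short key and a public seed; a public seed was used for quantum encryption in \cite{as}. The proof uses the method of Ahlswede and Winter \cite{aw}.

\begin{claim}\label{mix}
Let $J=2^t$. For every $k\ge0$ there are unitaries $U_{u,K}$ on $\mathcal H$, for $1\le u\le J$ and $K\in\{0,1\}^k$, that commute with all $P_y$ and have the following property. The channels $\Phi_u(\omega)=2^{-k}\sum_KU_{u,K}\,\omega\,U_{u,K}^\dagger$ satisfy, for every operator $\omega$,
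$$
\frac1J\sum_u\|(\Phi_u-\mathcal T)(\omega)\|_2^2\le2^{5-k}\|\omega\|_2^2 .
$$
\end{claim}

{\it Proof.} Choose the $U_{u,K}$ independently, each as a direct sum of independent Haar unitaries on the levels. The operators on $\mathcal H$ form a Hilbert space of dimension at most $2^{2(n+m)}\le2^J$. On this space, conjugation by $U_{u,K}$ is a unitary map with mean $\mathcal T$, and $\mathcal T$ is the orthogonal projection onto the common fixed points of all such conjugations. Hence the maps
$$
R_{u,K}(\omega)=U_{u,K}\,\omega\,U_{u,K}^\dagger-\mathcal T(\omega)
$$
are independent, have mean zero and have norm at most $1$. Put $\kappa=2^k$ and
$$
B_u=\frac1\kappa\Big(\sum_KR_{u,K}\Big)^{*}\Big(\sum_KR_{u,K}\Big)=\kappa\,(\Phi_u-\mathcal T)^*(\Phi_u-\mathcal T).
$$

For $p\ge1$, expand $(\kappa B_u)^p$ as a sum over sequences of $2p$ keys. A term in which some key occurs exactly once has mean zero. Every other term involves at most $p$ distinct keys and has norm at most $1$. The number of these terms is at most $\binom\kappa p p^{2p}$ if $p\le\kappa$, and at most $\kappa^{2p}$ if $p>\kappa$. In both cases it is at most $\kappa^pp^{2p}/p!\le\kappa^pe^{2p}p!$. Consequently,
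$$
\|\E\exp(B_u/16)\|\le\sum_{p\ge0}(e^2/16)^p<2 .
$$
Apply the Golden--Thompson inequality $\Tr e^{B+B'}\le\Tr(e^Be^{B'})$ to one $B_u$ at a time. By independence,
$$
\E\Tr\exp\Big(\frac1{16}\sum_uB_u\Big)\le2^J\cdot2^J .
$$
So for some choice of the unitaries, $\|\sum_uB_u\|\le16J\ln4<32J$. This is the required inequality. \hfill$\square$

\subsection{The cipher}

Alice encrypts in three steps.

i) She appends $m$ qubits in the state $\sigma$ to the message.

ii) She chooses $u\in\{1,\dots,J\}$ uniformly and applies $U_{u,K}$.

iii) She sends the $n+m$ qubits together with the $t$ bits of $u$.

Bob applies $U_{u,K}^\dagger$ and discards the padding, so the cipher is exact.

\begin{theorem}\label{up}
For every source on $n$ qubits, all integers $k\ge0$, $m\ge1$ and every $s\ge0$, this cipher has expansion $m+t$ and is $\epsilon$-secure whenever
\begin{equation}\label{upper}
\epsilon\ge\frac{\min\{\Delta(s,m),(n-s)_+/2\}}m+16\cdot2^{(s-k)/2}.
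\end{equation}
In particular, one may take $s=0$, $m=\lceil n/\epsilon\rceil$ and $k=\lceil2\log(1/\epsilon)\rceil+10$.
\end{theorem}

{\it Proof.} Fix an interpretation and a function $f$. For each value $v$ put $\eta_v=\sum_{i:f(i)=v}p_i\rho_i$ and $\omega_v=\eta_v\otimes\sigma$. For each seed $u$, Eve's measurement gives positive operators $A_{u,v}$ on $\mathcal H$ with $\sum_vA_{u,v}=I$. She succeeds with probability $\E_u\sum_v\Tr A_{u,v}\Phi_u(\omega_v)$.

We first replace $\Phi_u$ by $\mathcal T$, using a weighted norm as in \cite{re,dd}. The state $Q=\sum_xq(x)\ket x\bra x\otimes\sigma$ is invertible on $\mathcal H$. Its eigenvalue at $\ket{x,w}$ is proportional to $2^{-j(x)-|w|}$, so $Q$ is scalar on each level. Thus $\Phi_u$ and $\mathcal T$ commute with the map $\omega\mapsto Q^{-1/4}\omega Q^{-1/4}$. Put
$$
\tilde A_{u,v}=Q^{1/4}A_{u,v}Q^{1/4},\qquad\tilde\omega_v=Q^{-1/4}\omega_vQ^{-1/4}.
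$$
Positive operators $C_v$ satisfy $\sum_v\|C_v\|_2^2\le\|\sum_vC_v\|_2^2$. Together with (\ref{j2}), this gives
$$
\sum_v\|\tilde A_{u,v}\|_2^2\le\Tr Q=1,\qquad
\sum_v\|\tilde\omega_v\|_2^2\le\sum_x\frac{\lambda_x^2}{q(x)}\le2^{s+3}.
$$
By the Cauchy--Schwarz inequality and Claim~\ref{mix},
\begin{equation}\label{cs}
\Big|\E_u\sum_v\Tr A_{u,v}(\Phi_u-\mathcal T)(\omega_v)\Big|
=\Big|\E_u\sum_v\Tr\tilde A_{u,v}(\Phi_u-\mathcal T)(\tilde\omega_v)\Big|
\le\sqrt{2^{5-k}\,2^{s+3}} .
\end{equation}
This is the second term of (\ref{upper}).

For an integer $z$ let $G_z=\frac1m\sum_{y=z}^{z+m-1}\tau_y$. Then
$$
\mathcal T(\omega_v)=\sum_x\bra x\eta_v\ket x\,G_{j(x)},
$$
and the trace distance between $G_z$ and $G_0$ is at most $\min\{1,|z|/m\}$. Let $\hat A$ run Eve's measurement on a uniform seed and the state $G_0$. This adversary depends on neither the interpretation nor $f$. For $\lambda_x>0$, the operator $C_{u,x}=\lambda_x^{-1}\sum_v\bra x\eta_v\ket xA_{u,v}$ lies between $0$ and $I$. Therefore
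$$
\Big|\E_u\sum_v\Tr A_{u,v}\mathcal T(\omega_v)-\Pr\{\hat A(\,)=f(i)\}\Big|
=\Big|\E_u\sum_{x:\lambda_x>0}\lambda_x\Tr C_{u,x}(G_{j(x)}-G_0)\Big|
\le\sum_x\lambda_x\frac{\min\{m,|j(x)|\}}m .
$$
By (\ref{j1}), this is at most the first term of (\ref{upper}). \hfill$\square$

\subsection{A cipher with a small decryption error}

In \cite{ry} the padded length is fixed, so it reveals nothing. We can keep the total length independent of the message if we accept a decryption error.

\begin{theorem}\label{approx}
Let $k\ge0$ and $M\ge1$ be integers and let $m=M+n$. Every source on $n$ qubits has a cipher with a $k$-bit key, expansion $m+t$ and error $\delta\le(\pi n/(2M))^2$ that is $\epsilon$-secure whenever $\epsilon\ge16\cdot2^{-k/2}$.
\end{theorem}

{\it Proof.} Take $j$ from Claim~\ref{len} with $s=0$ and let $j^*=\max j$. We use the sine profile familiar from phase estimation:
$$
c_y=\sqrt{\frac2{M+1}}\,\sin\frac{\pi(y-j^*+1)}{M+1}\quad\text{for }j^*\le y<j^*+M,
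$$
and $c_y=0$ otherwise. Then $\sum_yc_y^2=1$ and $\sum_y(c_y-c_{y+1})^2=2-2\cos\frac\pi{M+1}\le\pi^2/M^2$. If $c_y\ne0$, then $0\le y-j(x)<m$ for all $x$. Hence
$$
\ket{\phi_x}=\sum_wc_{j(x)+|w|}\,2^{-|w|/2}\ket w\ket w
$$
is a unit vector. Replace step i) by the channel $\mathcal N$ that applies the isometry $\ket x\mapsto\ket x\ket{\phi_x}$ and discards the last register. Bob acts as before.

The outputs of $\mathcal N$ are supported on the levels with $c_y\ne0$, and we restrict $\mathcal H$ to those levels. The states $\mathcal N(\rho)$ and $Q=\mathcal N(\sum_xq(x)\ket x\bra x)$ are diagonal. Their entries are $\lambda_xc_y^22^{-|w|}$ and $q(x)c_y^22^{-|w|}$, where $y=j(x)+|w|$. So $Q$ is again invertible and scalar on each level, and the derivation of (\ref{cs}) holds with $\omega_v=\mathcal N(\eta_v)$. Moreover, $\mathcal T(\omega_v)=(\Tr\eta_v)\sum_yc_y^2\tau_y$. Taking $\hat A$ to measure a uniform seed and the state $\sum_yc_y^2\tau_y$ proves the security.

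By the triangle inequality in $\ell^2(\mathbb Z)$,
$$
\langle\phi_{x'}|\phi_x\rangle=1-\frac12\sum_{z\in\mathbb Z}(c_{j(x)+z}-c_{j(x')+z})^2\ge1-\frac{\pi^2(j(x)-j(x'))^2}{2M^2}.
$$
Since $1-\delta=\sum_{x,x'}\lambda_x\lambda_{x'}\langle\phi_{x'}|\phi_x\rangle$, we obtain $\delta\le\pi^2\operatorname{Var}(j)/M^2\le\pi^2n^2/(4M^2)$. \hfill$\square$

\section{The lower bound}

We show that against any exact cipher Eve can measure the ``total length'' of message and padding, with an error of about $k$ at most. Call an interval $[a,a+s]$ with $s>0$ \emph{balanced} if
$$
\max\{\Pr\{X<a\},\Pr\{X>a+s\}\}\le\min\{\Pr\{X\le a\},\Pr\{X\ge a+s\}\}.
$$
Such an interval exists for every $s>0$. Indeed, let $a$ minimize the convex function $\E\dist(X,[a,a+s])$. The right derivative $\Pr\{X\le a\}-\Pr\{X>a+s\}$ is then non-negative, and the left derivative $\Pr\{X<a\}-\Pr\{X\ge a+s\}$ is non-positive. The other two inequalities are trivial.

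\begin{theorem}\label{low}
Let $s,h>0$ and let $[a,a+s]$ be balanced. Every exact cipher with a $k$-bit key and expansion $r$ that is $\epsilon$-secure for $\rho$ satisfies
\begin{equation}\label{lower}
\epsilon\ge\frac{\E\min\{h,\dist(X,[a,a+s])\}-2^{k+1-s}}{r+2h}\ge\frac{\Delta(s,h)-2^{k+1-s}}{r+2h}.
\end{equation}
For a cipher with error $\delta$ and an $\ell$-qubit ciphertext, (\ref{lower}) holds with $\epsilon+\sqrt\delta$ in place of $\epsilon$ and $n+\ell$ in place of $r$.
\end{theorem}

{\it Proof.} First let the cipher be exact. By Theorem~\ref{inv},
\begin{equation}\label{form}
\mathcal E_K(\omega)=V_K(\omega\otimes\sigma_K)V_K^\dagger,\qquad\operatorname{rank}\sigma_K\le2^r,
\end{equation}
with isometries $V_K$ into a common finite-dimensional space. The attack below uses nothing else about the cipher.

\emph{Eve's measurement.} Let $\mu_{K,b}$ be the positive eigenvalues of $\sigma_K$, with eigenvectors $\ket{b_K}$. Put $z_{K,b}=\min\{\log(1/\mu_{K,b}),r\}$. Then
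$$
0\le z_{K,b}\le r,\qquad\mu_{K,b}\le2^{-z_{K,b}},\qquad\sum_b2^{-z_{K,b}}\le2 .
$$
To each triple $\alpha=(K,x,b)$ with $\lambda_x>0$ assign the vector $v_\alpha=V_K\ket{x,b_K}$ and the length $\nu_\alpha=\log(1/\lambda_x)+z_{K,b}$. Note that $\sum_\alpha2^{-\nu_\alpha}\le2^{k+1}$. List the vectors by non-decreasing length and apply the Gram--Schmidt process, dropping each vector that lies in the span of the earlier ones. This gives orthonormal vectors $e_\beta$, indexed by some of the triples. Eve measures in a basis containing them and records $Y=\nu_\beta$ on outcome $e_\beta$. On any other outcome she records $Y=0$.

Suppose that the message is $\ket x$ with probability $\lambda_x$. We may regard the ciphertext as $v_\alpha$, chosen with probability $2^{-k}\lambda_x\mu_{K,b}\le2^{-k-\nu_\alpha}$. The variable $Z=z_{K,b}$ is independent of $x$. Put $\Gamma=X+Z-Y$. Since $v_\alpha$ lies in the span of the $e_\beta$ with $\nu_\beta\le\nu_\alpha$, we have $\Gamma\ge0$. For each fixed key the $v_\alpha$ are orthonormal, so Bessel's inequality gives
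\begin{equation}\label{gap}
\E\,2^\Gamma\le\sum_\beta2^{-\nu_\beta}\,2^{-k}\sum_\alpha|\langle e_\beta|v_\alpha\rangle|^2\le\sum_\beta2^{-\nu_\beta}\le2^{k+1}.
\end{equation}

\emph{The predicted bit.} Define $S=-1$ if $X<a$, $S=1$ if $X>a+s$, and $S=0$ if $a<X<a+s$. Using independent coins, choose $S\in\{-1,0\}$ when $X=a$, and $S\in\{0,1\}$ when $X=a+s$. As the interval is balanced, this can be done so that $\E S=0$. Let the bit $F$ equal $1$ with probability $(1+S)/2$. Then $F$ is uniform, and the two conditional states of the message given $F$ form an interpretation of $\rho$. Without the ciphertext, $F$ is guessed with probability at most $1/2$.

Let $g$ be $0$ to the left of $a-h$, $1$ to the right of $a+r+h$, and linear in between. Eve answers $1$ with probability $g(Y)$ and $0$ otherwise. Her success probability is $1/2+\E[Sg(Y)]$. By independence, $\E[Sg(a+Z)]=0$. Writing $d=\dist(X,[a,a+s])$, we claim that
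\begin{equation}\label{point}
S\,\big(g(Y)-g(a+Z)\big)\ge\frac{\min\{h,d\}-(\Gamma-s)_+}{r+2h}.
\end{equation}
The function $g$ is non-decreasing and has slope at most $1/(r+2h)$. It has exactly this slope within distance $h$ of $a+Z$. So (\ref{point}) follows in each of the three cases:
\begin{itemize}
\item if $S=0$, then $d=0$;
\item if $S=-1$, then $X=a-d$ and $Y\le a+Z-d$;
\item if $S=1$, then $X=a+s+d$ and $Y\ge a+Z+d-(\Gamma-s)_+$.
\end{itemize}
Now take expectations in (\ref{point}). By (\ref{gap}), $\E(\Gamma-s)_+\le\E\,2^{\Gamma-s}\le2^{k+1-s}$, and (\ref{lower}) follows.

\emph{Ciphers with error.} Let $\mathsf A$, $\mathsf R$ and $\mathsf C$ be the spaces of the message, of its purifying system and of the ciphertext. Let $\delta_K$ be the error for the key $K$. The channel $\mathcal D_K$ has an isometric dilation $W_K:\mathsf C\to\mathsf A\otimes\mathsf F$ with $\dim\mathsf F=2^{n+\ell}$. Embed $\mathsf C$ in a fixed space $\mathsf C'$ of dimension $2^{2n+\ell}$, and extend each $W_K$ to a unitary map from $\mathsf C'$ onto $\mathsf A\otimes\mathsf F$.

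Let $\ket{\Psi_K}\in\mathsf R\otimes\mathsf C\otimes\mathsf B$ purify $(\mathrm{id}\otimes\mathcal E_K)(\ket\psi\bra\psi)$. The vector $\bra\psi W_K\ket{\Psi_K}\in\mathsf F\otimes\mathsf B$ has squared norm $1-\delta_K$. Hence there is a unit vector $\ket{\xi_K}$ such that the pure states $W_K\ket{\Psi_K}$ and $\ket\psi\ket{\xi_K}$ are at trace distance $\sqrt{\delta_K}$. Let $\sigma_K$ be the marginal of $\ket{\xi_K}$ on $\mathsf F$, and define
$$
\mathcal E'_K(\omega)=W_K^\dagger(\omega\otimes\sigma_K)W_K .
$$
These channels have the form (\ref{form}) with $n+\ell$ in place of $r$. Discard $\mathsf B$, apply $W_K^\dagger$ and average over $K$. We find that $(\mathrm{id}\otimes\mathcal E)(\ket\psi\bra\psi)$ and $(\mathrm{id}\otimes\mathcal E')(\ket\psi\bra\psi)$ are at trace distance at most $\E_K\sqrt{\delta_K}\le\sqrt\delta$.

The bit $F$ can be generated by measuring $\mathsf R$ in the Schmidt basis that corresponds to the vectors $\ket x$. Eve's success is thus an event in a measurement on $\mathsf R\otimes\mathsf C'$. So the attack on $\mathcal E'$ loses at most $\sqrt\delta$ when it is run on $\mathcal E$. \hfill$\square$

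{\it Comment 1.} The attack involves only mixtures of the orthogonal messages $\ket x$, which the cipher of \cite{ry} protects. The leakage is forced by the requirement that the same cipher should also deliver their superpositions.

\section{Optimal lengths of the key and the ciphertext}

\subsection{An arbitrary source}

Let $k_\rho(\epsilon,r)$ be the least key length of an exact cipher with expansion at most $r$ that is $\epsilon$-secure for $\rho$. For $\gamma>0$ let
$$
s_\rho(\gamma,r)=\min\{s\ge0:\Delta(s,r)\le\gamma r\}.
$$

\begin{theorem}\label{all}
For every source and every integer $r\ge1$, with $t=\lceil\log(n+r)\rceil+1$,
$$
k_\rho(\epsilon,r)\ge s_\rho(4\epsilon,r)-\log(2/\epsilon),\qquad
k_\rho(\epsilon,r+t)\le s_\rho(\epsilon/2,r)+2\log(1/\epsilon)+11 .
$$
\end{theorem}

{\it Proof.} We may pad the ciphertext so that the expansion is exactly $r$. Apply (\ref{lower}) with $h=r$ and $s=k+\log(2/\epsilon)$. It gives $\Delta(s,r)\le3\epsilon r+\epsilon\le4\epsilon r$, which proves the first inequality. For the second, apply Theorem~\ref{up} with $m=r$, $s=s_\rho(\epsilon/2,r)$ and $k=\lceil s+2\log(1/\epsilon)\rceil+10$. \hfill$\square$

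\subsection{The worst source}

Let $\rho_*$ have one eigenvalue $1/2$ and $2^n-1$ equal eigenvalues with sum $1/2$.

\begin{theorem}\label{worst}
i) Every $\epsilon$-secure cipher for $\rho_*$ satisfies
$$
k+2\epsilon\ell\ge n-4\ \text{ if it is exact},\qquad
k+2(\epsilon+\sqrt\delta)(\ell+2n)\ge n-4\ \text{ if it has error }\delta .
$$

ii) Let the integers $m\ge1$ and $k$ satisfy $2\log m+10\le k\le n$ and $k+2\epsilon m\ge n+2\log m+11$. Then every source on $n$ qubits has an exact $\epsilon$-secure cipher with a $k$-bit key and $\ell=n+m+t$, where $t$ is given by (\ref{t}).
\end{theorem}

{\it Proof.} i) Here $X$ takes the values $1$ and $1+L$ with probability $1/2$ each, where $L=\log(2^n-1)\ge n-1$. If $k\ge L-2$, there is nothing to prove. Otherwise put $s=k+2$ and $h=(L-s)/2$. The interval of length $s$ centered between the two values is balanced, and $X$ is always at distance $h$ from it. By (\ref{lower}),
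$$
2\epsilon(r+2h)\ge2h-1\ge n-k-4 .
$$
Since $2h\le n$, we have $r+2h\le\ell$. For a cipher with error, the same argument applies with $\epsilon+\sqrt\delta$ in place of $\epsilon$ and $n+\ell$ in place of $r$.

ii) Take $s=k-2\log m-10$. The right side of (\ref{upper}) is then at most $(n-s+1)/(2m)\le\epsilon$. \hfill$\square$

{\it Comment 2.} For fixed $\epsilon$ and $n\to\infty$, part ii) allows $k=O(\log n)$ and $\ell=(1+o(1))(n+n/(2\epsilon))$. Taking $\epsilon$ small shows that the coefficient $2$ in $k+2\epsilon\ell\ge n-4$ cannot be decreased. Theorem~\ref{approx} shows that $\sqrt\delta$ cannot be replaced by a higher power of $\delta$. If $\ell$ is polynomial in $n$ and $\epsilon,\delta$ are negligible, part i) gives $k\ge n-4$ for large $n$. A classical source with the same probabilities needs at most $2\log(1/\epsilon)+4$ key bits \cite{ry}.

\subsection{Memoryless sources}

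Let $\rho=\theta^{\otimes n}$, where $\theta$ is a fixed qubit state with eigenvalues $p$ and $1-p$, and $0<p<1/2$. Then $X$ is a sum of $n$ bounded, independent and identically distributed variables. Each has variance $V=p(1-p)\log^2((1-p)/p)$, the varentropy of $\theta$.

\begin{theorem}\label{iid}
i) Fix $\epsilon$, and let $k_n\to\infty$ with $k_n=o(\sqrt n)$. Let $r_n$ be the least expansion of an exact $\epsilon$-secure cipher for $\theta^{\otimes n}$ with a $k_n$-bit key. Then
$$
\frac{\sqrt{2/\pi}}\epsilon-\sqrt{8\ln(1/\epsilon)}-1\le\liminf_n\frac{r_n}{\sqrt{nV}}\le\limsup_n\frac{r_n}{\sqrt{nV}}\le\frac{\sqrt{2/\pi}}\epsilon .
$$

ii) Let $\epsilon$ and $r$ depend on $n$ so that $\ln(1/\epsilon)/\ln n\to\infty$, $\ln(1/\epsilon)=o(n)$ and $\lceil\log(n+1)\rceil+2\le r\le n^{O(1)}$. Then
$$
k_\rho(\epsilon,r)=(1+o(1))\sqrt{8Vn\ln(1/\epsilon)} .
$$
\end{theorem}

{\it Proof.} i) Let $N$ be standard normal. By the central limit theorem and the bound on second moments,
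$$
\Delta(0,m)\le\E|X-\E X|=(1+o(1))\sqrt{nV}\,\E|N|,\qquad\E|N|=\sqrt{2/\pi}.
$$
Theorem~\ref{up} with $s=0$ gives the upper bound, since $16\cdot2^{-k_n/2}\to0$ and $t=O(\log n)$.

For the lower bound, take $s=k_n+2$ and $h=c\sqrt{nV}$ with $c=\sqrt{2\ln(1/\epsilon)}$. Clearly $\Delta(s,h)\ge\Delta(0,h)-s$. The functions $u\mapsto\min\{c,|u-a|\}$ are uniformly bounded and $1$-Lipschitz, so the central limit theorem applies to them uniformly in $a$. The probability $\Pr\{|N-a|\le u\}$ is largest at $a=0$. Hence
$$
\frac{\Delta(0,h)}{\sqrt{nV}}\to\E\min\{c,|N|\}\ge\E|N|-\E\big[|N|\mathbf 1_{\{|N|>c\}}\big]=\sqrt{2/\pi}\,(1-\epsilon).
$$
Now (\ref{lower}) gives $\liminf r_n/\sqrt{nV}\ge\sqrt{2/\pi}\,(1-\epsilon)/\epsilon-2c$, which implies the stated bound.

ii) We use the moderate deviation theorem \cite[Theorem 3.7.1]{dz}: if $u/\sqrt n\to\infty$ and $u=o(n)$, then each of $\Pr\{X-\E X\ge u\}$ and $\Pr\{X-\E X\le-u\}$ equals $\exp(-(1+o(1))u^2/(2nV))$. Put $s_0=\sqrt{8Vn\ln(1/\epsilon)}$ and fix $0<\gamma<1$.

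The interval of length $(1+\gamma)s_0$ centered at $\E X$ shows that, for large $n$,
$$
\Delta((1+\gamma)s_0,1)\le\epsilon^{(1+\gamma)^2+o(1)}\le\epsilon/2 .
$$
Conversely, take $u=(1-\gamma)s_0/2+1$. Every interval of length $(1-\gamma)s_0$ is at distance at least $1$ from one of the half-lines $[\E X+u,\infty)$ and $(-\infty,\E X-u]$. Since $r=\epsilon^{-o(1)}$, for large $n$ we get
$$
\Delta((1-\gamma)s_0,r)\ge\epsilon^{(1-\gamma)^2+o(1)}>4\epsilon r .
$$
Thus $s_\rho(\epsilon/2,1)\le(1+\gamma)s_0$ and $s_\rho(4\epsilon,r)>(1-\gamma)s_0$. Apply the upper bound of Theorem~\ref{all} with $1$ in place of $r$, and its lower bound with the given $r$. As $\log(1/\epsilon)=o(s_0)$ and $\gamma$ is arbitrary, the statement follows. \hfill$\square$

{\it Comment 3.} The key length in ii) is the width of the typical range of $X$. This is what one would expect from Schumacher compression \cite{sc} followed by the cipher of \cite{de}. The content of ii) is that no padding of polynomial length improves the leading term.

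\section{Conclusion}

For a known classical source, random padding removes the dependence of the key on the source at almost no cost. For a known quantum source and exact decryption, the padding must be independent of the message. The spread of the codeword lengths then has to be covered either by the key or by a padding that is longer by a factor of order $1/\epsilon$.

Several questions remain. We have not determined the additive $O(\log(1/\epsilon))$ term in the key length, or the best constant in the trade-off with the decryption error. The unitaries of Claim~\ref{mix} come from a probabilistic argument, and it would be useful to find efficient ones with the same parameters. It would also be interesting to find the corresponding trade-off when Eve has quantum side information.

\end{document}
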